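# Competing with the Bootstrap under Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether a differentially private algorithm can estimate a whole sampling distribution about as well as the bootstrap, when nothing is assumed about why the bootstrap works. Suppose that a real estimator and the statistic at which its bootstrap is centered both have sensitivity $O(1/n)$, and that the latter has variance of order $1/n$. For $\varepsilon\le1$, we give an $\varepsilon$ differentially private estimate whose expected Kolmogorov error is at most a constant times that of the bootstrap, plus $O(\log^2 n/(\varepsilon\sqrt n))$. No differentiability, limit law or Edgeworth expansion is assumed. For small $\varepsilon\ge n^{-1/2}$ the additive term is optimal up to logarithms, and the variance condition cannot be dropped. The proof rests on a finite-sample inequality in which the bootstrap's error bounds the high-frequency part of the true sampling distribution.

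## 1 Introduction

Confidence sets rest on an estimate of a sampling distribution. When the data are sensitive, it is attractive to publish that estimate once, under differential privacy [7]. Readers can then form intervals at any level without returning to the data.

Chadha, Duchi and Kuditipudi [4] study this problem through the bootstrap. For means, under classical regularity conditions, they state an error of order $\varepsilon^{-1/2}n^{-1/4}$ for noisy bootstrap replicates. For an ensemble of little bootstraps they state $\varepsilon^{-1/2}n^{-1/2}$, up to logarithms, and they indicate that this extends to other statistics under suitable conditions. But the bootstrap is often used where such conditions cannot be checked. We therefore ask:

> *If the bootstrap happens to be accurate for this statistic, this distribution and this sample size, can a private algorithm be about as accurate?*

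We show that it can, for real statistics of sensitivity $O(1/n)$ whose bootstrap is centered at a statistic of sensitivity $O(1/n)$ and variance of order $1/n$. Privacy costs a constant factor and an additive $\tilde O(1/(\varepsilon\sqrt n))$. Up to logarithms, a single value of the cumulative distribution function (CDF) can already cost that much.

This cannot be proved by privately approximating the bootstrap distribution, since doing so can cost $\varepsilon^{-1/2}n^{-1/4}$ under the same assumptions. We show instead that the fine detail of the bootstrap distribution can be discarded, at a cost comparable to the bootstrap's own error.

### 1.1 Preliminaries

Let $n\ge2$, $0<\varepsilon\le1$, and $X=(X_1,\dots,X_n)\sim P^n$ on a measurable space $\mathcal X$. An estimator $\widehat\theta_n:\mathcal X^n\to\mathbb R$ of $\theta(P)$ has sampling distribution
$$J_n(t):=\mathbb P\big(\sqrt n(\theta(P)-\widehat\theta_n(X))\le t\big).$$
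Let $I$ be uniform on $[n]^n$ and write $X_I=(X_{I_1},\dots,X_{I_n})$. The bootstrap estimate of $J_n$ is
$$J_n^*(t):=\mathbb P\big(\sqrt n(\bar\theta_n(X)-\widehat\theta_n(X_I))\le t\mid X\big).$$
The *centering* $\bar\theta_n$ may be any statistic. The usual choices are $\widehat\theta_n$ itself and the value of $\theta$ at the empirical distribution.

**Definition 1.1.** Two samples are *neighbors* if they differ in one entry. A statistic has *sensitivity* $\Delta$ if its values at neighbors differ by at most $\Delta$. A mechanism $M$ is $\varepsilon$ *differentially private* if $\mathbb P(M(x)\in O)\le e^\varepsilon\,\mathbb P(M(x')\in O)$ for all neighbors $x,x'$ and all events $O$.

**Standing assumption.** Both $\widehat\theta_n$ and $\bar\theta_n$ have sensitivity $1/n$.

A known sensitivity $R/n$ reduces to this case on dividing by $R$. Examples include bounded U-statistics, conditional value-at-risk of bounded data, and coordinates of ridge-regularized empirical risk minimizers with convex Lipschitz losses. The losses need not be smooth.

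Our bounds depend on $P$ only through
$$\eta:=\mathbb E\|J_n^*-J_n\|_\infty\qquad\text{and}\qquad\sigma^2:=n\operatorname{Var}\bar\theta_n(X).$$
The Efron–Stein inequality gives $\sigma\le1$. For a nondegenerate root-$n$ centering, $\sigma$ stays bounded away from zero.

A normal approximation does not suffice in this setting. Consider the median of three block means of bounded, nonconstant data, with the bootstrap centered at the sample mean. Its limit is not Gaussian, yet $\eta=O(n^{-1/2})$ by the Berry–Esseen theorem applied to each block.

Fix a real, even Schwartz function $k$ whose Fourier transform takes values in $[0,1]$, equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Put
$$k_\Lambda(t)=\Lambda k(\Lambda t),\qquad K(t)=\int_{-\infty}^tk,\qquad \kappa=\sup_u\sum_{j\in\mathbb Z}|k(j-u)|.$$
Positive constants $c,C,C_0,\dots$ depend only on $k$, and the unnumbered ones may change from line to line.

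### 1.2 Related work

The closest work is [4], whose results are stated informally, and its successor [5]. The latter obtains coverage error $\tilde O(n^{-1/2})$ at a prescribed level under Edgeworth-type conditions. Wang, Cheng and Awan [18] deconvolve noisy bootstrap replicates. Dette and Graw [6] and Shoham et al. [16] privatize smaller resamples and prove asymptotic validity. Pandey et al. [15] add noise to a single resampling quantile, and we follow them in controlling sensitivity through multiplicities in the resamples. Several of these methods cover statistics outside our assumptions. To our knowledge, none bounds the error for the whole CDF by the bootstrap's actual error plus $\tilde O(n^{-1/2})$ without regularity conditions.

Bootstrap consistency is known to constrain limit laws. Mammen [14] ties it to asymptotic normality for linear statistics, and Fang and Santos [9] do so for directionally differentiable functionals. Beran [3] connects it to Hájek's convolution theorem [11] in locally asymptotically normal models. Austern and Syrgkanis [2] study consistency for smoothly approximable stable statistics. Theorem 1 is in this spirit, but it holds at one $n$ and one $P$, and it is linear in the bootstrap's error. The linearity is what allows us to preserve rates.

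Releasing a smooth function through finitely many noisy numbers is a standard idea [1, 19], as are packing lower bounds [12]. Applying Markov's polynomial inequality to the parameter of a noise operator is a device from analysis on the Hamming cube; see [8].

## 2 Main Results

A first attempt would be to approximate $J_n^*$ privately and apply the triangle inequality. No mechanism can make this work at the rate we want, even when $J_n$ has no large atoms. Call $J_n$ *nearly Lipschitz* if it is uniformly within $C/\sqrt n$ of a $C$-Lipschitz function.

**Proposition 1.** *Let $n\ge C$ and $n^{-1/2}\le\varepsilon\le1$. There are a symmetric statistic $\widehat\theta_n=\bar\theta_n$ of sensitivity $1/n$ and a finite family of distributions, each with $\sigma\ge1/6$ and nearly Lipschitz $J_n$, such that every $\varepsilon$ differentially private $\widehat J$ has*
$$\max_P\ \mathbb E\|\widehat J-J_n^*\|_\infty\ge c\,\varepsilon^{-1/2}n^{-1/4}.$$

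All proofs are in the appendices.

### 2.1 Upper bounds for the sampling distribution

The hard instances in Proposition 1 hide information in many fine ripples of $J_n^*$. The next result, which does not involve privacy, shows that ripples in the true distribution $J_n$ cannot be much larger than the bootstrap's error.

**Theorem 1.** *Let $\bar\theta_n$ have sensitivity $1/n$ and let $\sigma>0$. For any measurable $\widehat\theta_n$, of bounded sensitivity or not, and any $\Lambda>0$,*
$$\|J_n-J_n*k_\Lambda\|_\infty\le\frac{C}{\sigma^3}\Big(\eta+e^{-c\sigma^{5/2}\Lambda}\Big)+\frac{C\Lambda}{\sqrt n}.$$

The idea is to redraw a fraction $q$ of the data in the centering while leaving the resample alone. If the bootstrap is accurate, this convolves $J_n$ with noise of size about $\sqrt q$, which removes a fixed share of every finer ripple. On the other hand, a resample misses a constant fraction of the data, and this makes the effect of redrawing nearly a low-degree polynomial in $q$. Such a polynomial cannot lose a fixed share of its size so quickly. Hence the ripples must be as small as the approximation errors.

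For fixed $\sigma$, Theorem 1 lets us discard all frequencies above order $\log n$. Algorithm 1 does this, and then samples the smoothed CDF on a grid, adds noise and interpolates. It uses a reference point $u_0=\sqrt n(\bar\theta_n(x^0)-\widehat\theta_n(x^0))$, where $x^0\in\mathcal X^n$ is fixed in advance.

> **Algorithm 1: Band-limited private bootstrap**
>
> **Input:** data $X$, privacy level $\varepsilon$, bandwidth $1\le\Lambda\le\sqrt n$
>
> **Output:** estimate of $J_n$
>
> 1. Draw $I^1,\dots,I^n$ independently and uniformly from $[n]^n$. Set $\nu\leftarrow1+\frac1n\max_i\#\{(b,l):I^b_l=i\}$.
> 2. For $b\in[n]$, set $U_b\leftarrow\sqrt n\big(\bar\theta_n(X)-\widehat\theta_n(X_{I^b})\big)$.
> 3. For integers $|j|\le3n$, set $y_j\leftarrow\frac1n\sum_bK\big(j-\Lambda(U_b-u_0)\big)+\xi_j$, where the $\xi_j$ are independent Laplace variables of scale $\kappa\nu\Lambda/(\varepsilon\sqrt n)$.
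> 4. For $|j|>3n$, set $y_j\leftarrow1\{j>0\}$.
> 5. **Return** $\widehat J(t)=\sum_{j\in\mathbb Z}y_j\,k_2\big(\Lambda(t-u_0)-j\big)$, clipped to $[0,1]$.

**Theorem 2.** *Under the standing assumption, Algorithm 1 is $\varepsilon$ differentially private. For every $P$ with $\sigma>0$ and $\Lambda\ge\Lambda_0:=C_0\sigma^{-5/2}\log n$,*
$$\mathbb E\|\widehat J-J_n\|_\infty\le\frac{C}{\sigma^3}\,\mathbb E\|J_n^*-J_n\|_\infty+\frac{C\Lambda\log n}{\varepsilon\sqrt n}.$$

Given a constant lower bound on $\sigma$, we may take $\Lambda$ of order $\log n$, which gives the rate in the abstract. One more logarithm removes the need to know such a bound.

**Theorem 3.** *Under the standing assumption, there is an $\varepsilon$ differentially private $\widehat J$, using no knowledge of $P$, such that for every $P$ with $\sigma>0$,*
$$\mathbb E\|\widehat J-J_n\|_\infty\le\frac{C}{\sigma^3}\Big(\mathbb E\|J_n^*-J_n\|_\infty+\frac{\log^3n}{\varepsilon\sqrt n}\Big).$$

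### 2.2 Lower bounds

An additive term of order $1/(\varepsilon\sqrt n)$ is needed even at a single point.

**Proposition 2.** *Let $n^{-1/2}\le\varepsilon\le c$. There are statistics satisfying the standing assumption and two distributions, each with $\sigma=1/4$ and $\eta\le C/\sqrt{\varepsilon n}$, such that every $\varepsilon$ differentially private $\widehat J$ has*
$$\max_P\ \mathbb E|\widehat J(0)-J_n(0)|\ge \frac{c}{\varepsilon\sqrt n}.$$

The lower bound exceeds any fixed multiple of $\eta$ once $\varepsilon$ is small enough. It also shows that the better dependence on $\varepsilon$ stated for means in [4] cannot hold in our generality.

The variance condition is also needed. It fails, for example, when one bootstraps the null distribution of a two-sample statistic from pooled data, since the centering is then constant.

**Proposition 3.** *Let $n\ge C$ and $n^{-1/2}\le\varepsilon\le1$. With $\theta\equiv\bar\theta_n\equiv0$, there are a statistic $\widehat\theta_n$ of sensitivity $1/n$ and a finite family of distributions, each with $\eta\le C/\sqrt n$ and nearly Lipschitz $J_n$, such that every $\varepsilon$ differentially private $\widehat J$ has*
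$$\max_P\ \mathbb E\|\widehat J-J_n\|_\infty\ge c\,\varepsilon^{-1/2}n^{-1/4}.$$

We do not know the best powers of $\sigma$ and $\log n$ in Theorems 1–3, and we have not optimized the constants.

### 2.3 Confidence sets at every level

Take $\widehat J$ from Theorem 3 and replace it by its running supremum. This makes it monotone without increasing its distance from $J_n$. Let $\tilde\theta$ be $\widehat\theta_n(X)$ plus Laplace noise of scale $1/(n\varepsilon)$. The pair $(\tilde\theta,\widehat J)$ is $2\varepsilon$ differentially private, and it determines all the intervals
$$\mathcal C_{\alpha_1,\alpha_2}=\big\{\vartheta:\ \alpha_1\le\widehat J(\sqrt n(\vartheta-\tilde\theta))\le\alpha_2\big\},\qquad0\le\alpha_1\le\alpha_2\le1.$$

**Theorem 4.** *Under the standing assumption, suppose that $\sigma>0$ and $\mathbb P(\|J_n^*-J_n\|_\infty>\gamma)\le\gamma$. Put $\rho=\sigma^{-3}\big(\gamma+\log^3n/(\varepsilon\sqrt n)\big)$. Then for all $\alpha_1\le\alpha_2$,*
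$$\big|\mathbb P(\theta(P)\in\mathcal C_{\alpha_1,\alpha_2})-(\alpha_2-\alpha_1)\big|\le C\rho.$$
*Moreover, with probability at least $1-C\rho$, every $\mathcal C_{\alpha_1,\alpha_2}$ is contained in the interval defined in the same way from the true $J_n$ and the levels $\alpha_1-C\rho$, $\alpha_2+C\rho$.*

Results of this kind usually assume anti-concentration of $J_n$. Here Theorem 1 supplies it.

## References

[1] F. Aldà and B. Rubinstein. The Bernstein mechanism: Function release under differential privacy. In *AAAI*, 2017.

[2] M. Austern and V. Syrgkanis. Asymptotics of the empirical bootstrap method beyond asymptotic normality. *arXiv:2011.11248*, 2020.

[3] R. Beran. Diagnosing bootstrap success. *Annals of the Institute of Statistical Mathematics*, 49, 1997.

[4] K. Chadha, J. Duchi, and R. Kuditipudi. Private confidence sets. 2021.

[5] K. Chadha, J. Duchi, and R. Kuditipudi. Resampling methods for private statistical inference. *arXiv:2402.07131*, 2024.

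[6] H. Dette and C. Graw. Gaussian differential private bootstrap by subsampling. *arXiv:2505.01197*, 2025.

[7] C. Dwork, F. McSherry, K. Nissim, and A. Smith. Calibrating noise to sensitivity in private data analysis. In *TCC*, 2006.

[8] A. Eskenazis and P. Ivanisvili. Polynomial inequalities on the Hamming cube. *Probability Theory and Related Fields*, 178, 2020.

[9] Z. Fang and A. Santos. Inference on directionally differentiable functions. *Review of Economic Studies*, 86, 2019.

[10] W. Feller. *An Introduction to Probability Theory and Its Applications*, vol. II, 2nd ed. Wiley, 1971.

[11] J. Hájek. A characterization of limiting distributions of regular estimates. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 14, 1970.

[12] M. Hardt and K. Talwar. On the geometry of differential privacy. In *STOC*, 2010.

[13] K. Joag-Dev and F. Proschan. Negative association of random variables with applications. *Annals of Statistics*, 11, 1983.

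[14] E. Mammen. Bootstrap, wild bootstrap, and asymptotic normality. *Probability Theory and Related Fields*, 93, 1992.

[15] S. Pandey, P. Sarkar, P.-L. Loh, and D. Mukherjee. One-shot private confidence regions via resampling. *arXiv:2610.08460*, 2026.

[16] T. Shoham et al. Differentially private nonparametric confidence intervals under minimal distributional assumptions. *arXiv:2511.01303*, 2025.

[17] M. Talagrand. Isoperimetry, logarithmic Sobolev inequalities on the discrete cube, and Margulis' graph connectivity theorem. *Geometric and Functional Analysis*, 3, 1993.

[18] Z. Wang, G. Cheng, and J. Awan. Differentially private bootstrap: New privacy analysis and inference strategies. *arXiv:2210.06140*, 2022.

[19] L. Wasserman and S. Zhou. A statistical framework for differential privacy. *Journal of the American Statistical Association*, 105, 2010.

## A Proof of Theorem 1

Write $g=\sqrt n\,\bar\theta_n$, $h=\sqrt n\,\widehat\theta_n$ and $\delta=n^{-1/2}$. Then $g$ has sensitivity $\delta$ and variance $\sigma^2$. Unmarked norms are supremum norms.

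For $\phi\in L^2(P^n)$, let $\phi=\sum_{A\subseteq[n]}\phi_A$ be its Hoeffding decomposition, and put $\phi^{=j}=\sum_{|A|=j}\phi_A$. Let $S\subseteq[n]$ contain each index independently with probability $q$. Form $X^q$ by replacing the entries of $X$ in $S$ with fresh draws from $P$, independently of $I$, and put $W_q=g(X^q)-g(X)$. We use the standard identity
$$\mathbb E[\phi(X^q)\tilde\phi(X)]=\sum_j(1-q)^j\,\mathbb E[\phi^{=j}(X)\tilde\phi^{=j}(X)].\tag{1}$$

### A.1 Two lemmas

**Lemma 1.** *Let $\phi:\mathcal X^n\to\mathbb C$ satisfy $|\phi|\le1$, and put $B\phi(x)=\mathbb E_I\phi(x_I)$. Then $\|(B\phi)^{=j}\|_2^2\le(3/4)^j$.*

*Proof.* The function $\phi^I(x)=\phi(x_I)$ depends only on the coordinates that appear in $I$. So $(\phi^I)_A=0$ unless every index of $A$ appears. Multinomial counts are negatively associated [13], so this event has probability at most $(1-(1-1/n)^n)^{|A|}\le(3/4)^{|A|}$. By Cauchy–Schwarz,
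$$\|(B\phi)_A\|_2^2\le(3/4)^{|A|}\,\mathbb E_I\|(\phi^I)_A\|_2^2.$$
Sum over $|A|=j$ and use $\|\phi^I\|_2\le1$. ∎

**Lemma 2.** *If $8/n\le p\le1$ and $0\le u\le\sigma\sqrt{p/2}$, then*
$$\mathbb P(u<W_p\le u+2\delta)\ge c\sigma^2/\sqrt{pn}.$$

*Proof.* Write $W=W_p$. By Chebyshev's inequality, $pn/2\le|S|\le2pn$ with probability at least $1/2$. It therefore suffices to prove the bound conditionally on $|S|=m$ for each $m$ in this range. We work under that conditioning.

A uniform $m$-set meets each nonempty $A$ with probability at least $m/n$. Hence
$$\mathbb EW^2=2\sum_A\mathbb P(A\cap S\ne\emptyset)\|g_A\|_2^2\ge2\sigma^2m/n.$$

We may generate $(X,X^p)$ from independent $X^+,X^-\sim P^n$ and uniform signs $s\in\{\pm1\}^S$. Set $(X_i,X_i^p)=(X_i^{s_i},X_i^{-s_i})$ on $S$, and $X_i=X_i^p=X_i^+$ off $S$. Given $(S,X^+,X^-)$, the variable $W$ is an odd function of $s$ that changes by at most $2\delta$ when one sign flips.

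The Poincaré inequality on the cube states that $\operatorname{Var}_s\phi\le\frac12\sum_i\mathbb E_s(\phi-\phi^{(i)})_+^2$, where $\phi^{(i)}$ is $\phi$ with sign $i$ flipped. The right side also equals $\frac14\sum_i\mathbb E_s(\phi-\phi^{(i)})^2$. Thus $\mathbb E_sW^2\le m/n$. Since $(W^2-(W^{(i)})^2)_+\le4\delta|W|$, we also get $\operatorname{Var}_s(W^2)\le8(m/n)\mathbb E_sW^2$.

It follows that $\mathbb EW^4\le9(m/n)\mathbb EW^2$. By symmetry and the Paley–Zygmund inequality,
$$\mathbb P(W>u)\ge\mathbb P\big(W>\sigma\sqrt{m/n}\big)\ge\frac{(\mathbb EW^2)^2}{8\,\mathbb EW^4}\ge\frac{\sigma^2}{36}.\tag{2}$$

For $E\subseteq\{\pm1\}^m$ and $s\in E$, let $N_E(s)$ count the neighbors of $s$ outside $E$. Set $N_E=0$ off $E$. Talagrand [17] proved that
$$\mathbb E_s\sqrt{N_E}\ge c\,\mathbb P_s(E)(1-\mathbb P_s(E)).$$
Take $E=\{W>u\}$, which has measure at most $1/2$ because $W$ is odd. We have $N_E\le m$, and $N_E>0$ implies $u<W\le u+2\delta$. So
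$$\mathbb P_s(u<W\le u+2\delta)\ge c\,\mathbb P_s(W>u)/\sqrt m.$$
Average over $(S,X^+,X^-)$ and apply (2). ∎

### A.2 The main argument

**Step 1: isolating a band of frequencies.** For $\Omega>\Lambda$, let $V_\Omega$ be the Fejér kernel, the probability density with Fourier transform $(1-|\omega|/\Omega)_+$. Define
$$\chi=V_\Omega-V_\Omega*k_\Lambda,\qquad H=J_n*\chi.$$
Then $\|\chi\|_1\le C$ and $|\hat\chi|\le1$, and $\hat\chi$ is supported on $\Lambda\le|\omega|\le\Omega$. Put
$$\psi(t)=\int_{-\infty}^t\chi=\frac1{2\pi}\int e^{i\omega t}\,\frac{\hat\chi(\omega)}{i\omega}\,d\omega.\tag{3}$$
The two expressions agree because both have derivative $\chi$ and vanish at $-\infty$. If $Y$ has CDF $F$, then $(F*\chi)(t)=\mathbb E\psi(t-Y)$.

In particular, $H$ is continuous, vanishes at infinity, and satisfies $H*k_\Omega=H$ and $H*k_{\Lambda/2}=0$. These identities give a constant $C_1\ge1$ such that
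$$\|H'\|\le C_1\Omega\|H\|,\qquad\Big|\int_s^tH\Big|\le\frac{C_1\|H\|}{\Lambda}\quad\text{for all }s<t.\tag{4}$$
For the second bound, write $\int_s^tH=\int H\cdot(1_{[s,t]}-1_{[s,t]}*k_{\Lambda/2})$. The factor in parentheses has $L^1$ norm at most $2\int|u\,k_{\Lambda/2}(u)|\,du\le C/\Lambda$.

With a small constant $c_1$ to be fixed below, choose
$$D=\lfloor c_1\sigma^{5/2}\Lambda\rfloor,\qquad\Omega=\min\Big\{\Lambda e^D,\frac{\sqrt n}{8C_1}\Big\},\qquad\ell=\frac{4C_1}{\Lambda},\qquad p=\frac{2\ell^2}{\sigma^2}.$$
The left side of the theorem is at most $1+\|k\|_1$. So the theorem is trivial if $D=0$ or $\Lambda\ge\sqrt n/(8C_1)$. Otherwise $\Omega>\Lambda$, $pn\ge8$, and
$$p\le D^2p\le32C_1^2c_1^2\sigma^3\le1.\tag{5}$$

Let $t_0$ maximize $|H|$. We assume $H(t_0)=\|H\|$. In the other case, replace $\chi$ by $-\chi$ in Steps 2 and 3.

**Step 2: redrawing lowers the peak.** Consider the nonnegative function $G(w)=\|H\|-H(t_0-w)$. Cover $(0,\ell]$ by $N=\lceil\ell/(2\delta)\rceil$ consecutive cells of length $2\delta$, starting at $0$.

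By (4), the average of $G$ over the union of the cells is at least $\frac34\|H\|$, and $G$ varies by at most $\frac14\|H\|$ on each cell. So the infima of $G$ over the cells sum to at least $N\|H\|/2$.

Since $\ell=\sigma\sqrt{p/2}$, Lemma 2 applies to every cell, and $N\ge\sigma\sqrt{pn}/3$. Therefore
$$\|H\|-\mathbb EH(t_0-W_p)\ge c_2\sigma^3\|H\|,\tag{6}$$
where $c_2$ does not depend on $c_1$.

**Step 3: the effect of redrawing is nearly a low-degree polynomial.** For $q\in[0,1]$, let
$$\Psi(q)=\mathbb E\,\psi\big(t_0-g(X^q)+h(X_I)\big).$$
Given $(X,X^q)$, the variable $g(X^q)-h(X_I)$ has CDF $J_n^*(\cdot-W_q)$. Hence $\Psi(q)=\mathbb E(J_n^**\chi)(t_0-W_q)$, and
$$|\Psi(q)-\mathbb EH(t_0-W_q)|\le\|\chi\|_1\,\eta\le C\eta.\tag{7}$$

By (1) and (3), $\Psi(q)=\sum_jb_j(1-q)^j$, where
$$b_j=\frac1{2\pi}\int e^{i\omega t_0}\,\frac{\hat\chi(\omega)}{i\omega}\,\mathbb E\big[(e^{-i\omega g})^{=j}(Be^{i\omega h})^{=j}\big]\,d\omega.$$
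The $b_j$ are real because $\Psi$ is. Lemma 1 and Cauchy–Schwarz give
$$|b_j|\le\pi^{-1}\log(\Omega/\Lambda)\,(3/4)^{j/2}\le D\,(3/4)^{j/2}.$$
So $Q(q)=\sum_{j\le D}b_j(1-q)^j$ is within $Ce^{-cD}$ of $\Psi$ on $[0,1]$. Together with (7), this gives
$$|Q(q)-\mathbb EH(t_0-W_q)|\le\tau:=C(\eta+e^{-cD})\qquad\text{for all }q\in[0,1].$$
In particular, $|Q|\le\|H\|+\tau$ on $[0,1]$.

Markov's inequality for polynomials of degree at most $D$ states that $\max_{[0,1]}|Q'|\le2D^2\max_{[0,1]}|Q|$. Since $W_0=0$, we obtain
$$\|H\|-\mathbb EH(t_0-W_p)\le2\tau+2D^2p\,(\|H\|+\tau).\tag{8}$$
By (5), we can fix $c_1$ so that $2D^2p\le c_2\sigma^3/2$. Then (6) and (8) yield $\|H\|\le C\tau/\sigma^3$.

**Step 4: removing the Fejér kernel.** We use Esseen's smoothing lemma [10, §XVI.3, Lemma 1]. If $F$ is a CDF, and $\tilde F$ has a bounded derivative and limits $0$ and $1$ at $-\infty$ and $+\infty$, then
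$$\|F-\tilde F\|\le2\|(F-\tilde F)*V_\Omega\|+\frac{24\|\tilde F'\|}{\pi\Omega}.$$
Take $F=J_n$ and $\tilde F=J_n*k_\Lambda$, for which $\|\tilde F'\|\le C\Lambda$. This gives
$$\|J_n-J_n*k_\Lambda\|\le2\|H\|+Ce^{-D}+C\Lambda/\sqrt n.$$
Since $D\ge c_1\sigma^{5/2}\Lambda/2$, the theorem follows. ∎

## B Proofs of Theorems 2–4

### B.1 Proof of Theorem 2

*Privacy.* Condition on the index vectors, which do not depend on the data. If index $i$ appears $N_{ib}$ times in $I^b$, then changing $X_i$ moves $U_b$ by at most $(1+N_{ib})/\sqrt n$. Also,
$$\sum_j|K(j-u)-K(j-u')|\le\kappa|u-u'|.$$
So the noiseless vector $(y_j)$ has $\ell_1$ sensitivity at most $\kappa\nu\Lambda/\sqrt n$. Step 3 of the algorithm is therefore the Laplace mechanism [7], and the remaining steps are post-processing.

*Accuracy.* The transform $\hat k_2$ equals $1$ on $[-2,2]$ and vanishes outside $[-4,4]$, and $2\pi-2>4$. Poisson summation thus gives $\sum_je^{i\omega j}k_2(s-j)=e^{i\omega s}$ for $|\omega|\le2$. By Fourier inversion, $\sum_jk(j-u)k_2(s-j)=k(s-u)$. Integrating in $u$ gives
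$$\sum_jK(j-u)\,k_2(s-j)=K(s-u).\tag{9}$$

Let $\bar J$ be the empirical CDF of the $U_b$. The sensitivity bounds give $\Lambda|U_b-u_0|\le2n$. So for $|j|>3n$, the value $K(j-\Lambda(U_b-u_0))$ is within $C/n$ of $1\{j>0\}$. By (9) and the bound $\sup_s\sum_j|k_2(s-j)|\le C$, the output before clipping is within $C(\max_j|\xi_j|+1/n)$ of $\bar J*k_\Lambda$. Clipping cannot increase the distance to $J_n$. Hence
$$\|\widehat J-J_n\|\le C\Big(\max_j|\xi_j|+\frac1n+\|\bar J-J_n^*\|+\|J_n^*-J_n\|\Big)+\|J_n*k_\Lambda-J_n\|.$$

Each of the following fails with probability at most $C/n^2$:

- $\nu\le5$, by a Chernoff bound for $\mathrm{Bin}(n^2,1/n)$ and a union bound;
- $\max_j|\xi_j|\le3\kappa\nu\Lambda\log n/(\varepsilon\sqrt n)$, by a union bound;
- $\|\bar J-J_n^*\|\le\sqrt{\log n/n}$, by the Dvoretzky–Kiefer–Wolfowitz inequality.

For large $C_0$, the condition $\Lambda_0\le\Lambda\le\sqrt n$ gives $\sigma^{-3}\le n$ and $e^{-c\sigma^{5/2}\Lambda}\le n^{-2}$. By Theorem 1, with probability at least $1-C/n^2$,
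$$\|\widehat J-J_n\|\le\beta+\frac{C_2\Lambda\log n}{\varepsilon\sqrt n},\qquad\text{where }\beta:=C\|J_n^*-J_n\|+\frac{C\eta}{\sigma^3}.\tag{10}$$
The error is always at most $1$, so taking expectations completes the proof. ∎

### B.2 Proof of Theorem 3

We use Lepski's method. Let $L\le C\log n$ be the number of powers of two in $[1,\sqrt n]$. Run Algorithm 1 at each such $\Lambda$ with privacy level $\varepsilon/L$, and call the output $\widehat J_\Lambda$. Put $r_\Lambda=C_2L\Lambda\log n/(\varepsilon\sqrt n)$. Return $\widehat J_\Lambda$ for the smallest grid value $\Lambda$ such that
$$\|\widehat J_\Lambda-\widehat J_{\Lambda'}\|\le4r_{\Lambda'}\quad\text{for all grid values }\Lambda'>\Lambda.$$
This is $\varepsilon$ differentially private by composition.

By (10), with probability at least $1-C/n$, we have $\|\widehat J_\Lambda-J_n\|\le\beta+r_\Lambda$ for all grid values $\Lambda\ge\Lambda_0$. On this event, let $\Lambda_1$ be the smallest grid value with $\Lambda_1\ge\Lambda_0$ and $r_{\Lambda_1}\ge\beta$. It passes the test, so the selected value is at most $\Lambda_1$. The error is therefore at most $6r_{\Lambda_1}\le12\max\{\beta,r_{\Lambda_0}\}$.

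If no such $\Lambda_1$ exists, then $\beta+r_{\Lambda_0}\ge c$, while the error is at most $1$. In either case,
$$\|\widehat J-J_n\|\le C(\beta+r_{\Lambda_0})\quad\text{with probability at least }1-C/n.\tag{11}$$
Take expectations. ∎

### B.3 Proof of Theorem 4

The hypothesis gives $\eta\le2\gamma$. By (11), $\|\widehat J-J_n\|\le C\rho$ except with probability $\gamma+C/n\le C\rho$. This proves the containment.

By Theorem 1 with $\Lambda=\Lambda_0$, the CDF $J_n$ is within $C\rho$ of a $C\Lambda_0$-Lipschitz function. Let $U=\sqrt n(\theta(P)-\widehat\theta_n(X))$ and $\tilde U=\sqrt n(\theta(P)-\tilde\theta)$. Except with probability $1/n$, we have $|\tilde U-U|\le\log n/(\varepsilon\sqrt n)$. So $|\widehat J(\tilde U)-J_n(U)|\le C\rho$ except with probability $C\rho$.

The jumps of $J_n$ are at most $C\rho$, so the CDF of $J_n(U)$ is within $C\rho$ of the uniform CDF. The coverage bound follows. ∎

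## C Proofs of the lower bounds

### C.1 Proofs of Propositions 1 and 3

**The construction.** Let $m=\lfloor n^{1/4}\varepsilon^{-1/2}/20\rfloor$ and $d=\lceil24m\varepsilon\rceil+2$. For large $n$,
$$m\ge cn^{1/4}\varepsilon^{-1/2},\qquad4md\le96m^2\varepsilon+12m\le\sqrt n,\qquad2^d\ge4e^{16m\varepsilon}.$$
Let $T_j$ be the symmetric tent of height $1$ on $[(j-1)/d,j/d]$, with peak at $s_j$. For $w\in[0,m]^d$, put
$$\Gamma_w(s)=s+n^{-1/2}\sum_jw_jT_j(s).$$
This function has slope in $[1/2,3/2]$ and is the identity outside $(0,1)$.

Records are pairs $(a_i,z_i)\in\{\pm1\}\times\{0,1\}^d$. Let $M(x)$ be either $n^{-1/2}\sum_ia_i$ or $n^{-1/2}\sum_i(-1)^ia_i$. Define
$$w_j(x)=\min\Big\{m,\sum_iz_{ij}\Big\},\qquad f(x)=\tfrac14\Gamma_{w(x)}(M(x)),\qquad\widehat\theta_n=-f/\sqrt n.$$
Changing one record moves $4f$ by at most $3/\sqrt n$ through $M$. It moves $4f$ by at most $1/\sqrt n$ through $w$, because the tents do not overlap. So $\widehat\theta_n$ has sensitivity $1/n$.

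For $v\in\{0,1\}^d$, let $P_v$ draw a uniform sign $a$ and, independently, mark the record with probability $4m/n$. Marked records have $z=v$ and the others have $z=0$. By Chernoff bounds, $X$ has at least $2m$ marked records and $X_I$ has at least $m$, except with probability $2e^{-m/4}$. Thus, conditionally on the signs,
$$w(X)=w(X_I)=mv\quad\text{except with probability }C/\sqrt n.\tag{12}$$

For $s\in[-1,0]$ and $Z\sim N(0,1)$, the variable $\frac14(\Gamma_{mv}(s+Z)-s)$ has the $C$-Lipschitz CDF
$$F_{v,s}(t)=\Phi\big(\Gamma_{mv}^{-1}(4t+s)-s\big).$$
Suppose that $v_j=1$ and $v_j'=0$, and choose $t$ with $4t+s=s_j+m/\sqrt n$. This point lies in the support of $T_j$. So $F_{v,s}(t)=\Phi(s_j-s)$ and $F_{v',s}(t)=\Phi(s_j-s+m/\sqrt n)$. Both arguments lie in $[0,2]$. Hence, for fixed $s$, the functions $F_{v,s}$ are pairwise at distance at least $2r$, where $r=cm/\sqrt n$.

**The packing bound.** Fix the signs $a=(a_i)$ and a value $s\in[-1,0]$. The events $E_v=\{\|\widehat J-F_{v,s}\|<r\}$ are disjoint. By Markov's inequality, more than $16m$ records are marked with probability at most $1/4$. Group privacy therefore gives
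$$\mathbb P_v(E_v\mid a)\le\tfrac14+e^{16m\varepsilon}\,\mathbb P_0(E_v\mid a).$$
The average of the right side over $v$ is at most $1/2$. So
$$2^{-d}\sum_v\mathbb E_v\big[\|\widehat J-F_{v,s}\|\ \big|\ a\big]\ge r/2\ge c\,\varepsilon^{-1/2}n^{-1/4}.\tag{13}$$

For either choice of $M$, (12) and the Berry–Esseen theorem show that the CDF of $f(X)$ is within $C/\sqrt n$ of $F_{v,0}$. Thus $J_n$ is nearly Lipschitz, whatever the value of $\theta(P_v)$.

**Proposition 1.** Take $M=n^{-1/2}\sum_ia_i$ and $\bar\theta_n=\widehat\theta_n$. Since $|4f-M|\le1/4$, we have $\sigma\ge3/16$.

With probability at least $c$, the value $s=M(X)$ lies in $[-1,0]$. In that case $f(X)=s/4$, and $M(X_I)$ has conditional mean $s$ and variance $1-s^2/n$. The bootstrap distribution is that of $f(X_I)-f(X)$. So (12) and Berry–Esseen give
$$\mathbb E_v\big[\|J_n^*-F_{v,s}\|\ \big|\ a\big]\le C/\sqrt n.$$
Subtract this from (13) and average over the signs. ∎

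**Proposition 3.** Take $M=n^{-1/2}\sum_i(-1)^ia_i$ and $\theta\equiv\bar\theta_n\equiv0$. Then $\|J_n-F_{v,0}\|\le C/\sqrt n$.

Given $X$, the variable $M(X_I)$ is a sum of independent terms. Its mean is at most $n^{-1/2}$ in absolute value, and its variance is $1-\bar a^2$, where $\bar a$ is the average sign. By Berry–Esseen, its CDF is within $C(n^{-1/2}+\bar a^2)$ of $\Phi$. Since $\mathbb E\bar a^2=1/n$, (12) gives $\eta\le C/\sqrt n$. Now apply (13) with $s=0$. ∎

### C.2 Proof of Proposition 2

Records are pairs $(a,z)\in\{\pm1\}\times\{0,1\}$. Put
$$\theta(P)=\mathbb E_Pa/4,\qquad\bar\theta_n=\bar a/4,\qquad\widehat\theta_n=\bar a/4-\bar z/2.$$
Both statistics have sensitivity $1/n$. Under $P_p$, let $a$ be a uniform sign and let $z$ be an independent Bernoulli$(p)$ variable, so that $\sigma=1/4$. We use $p\in\{0,p_1\}$, where $p_1=1/(n\varepsilon)\le n^{-1/2}$.

The variance of $z/2-a/4$ is within $C/\sqrt n$ of $1/16$, and so is its empirical variance, in $L^1$. Berry–Esseen gives
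$$\sup_t|J_n(t)-\Phi(4t-2\sqrt n\,p)|\le\frac C{\sqrt n},\qquad\mathbb E\sup_t|J_n^*(t)-\Phi(4t-2\sqrt n\,\bar z)|\le\frac C{\sqrt n}.$$
Since $\sqrt n\,\mathbb E|\bar z-p|\le\sqrt p$, we get $\eta\le C/\sqrt{\varepsilon n}$. For $\varepsilon\le c$, the two values of $J_n(0)$ differ by at least $c/(\varepsilon\sqrt n)$.

Let $N=\sum_iz_i$. Group privacy and Jensen's inequality show that every output event $O$ satisfies
$$\mathbb P_{p_1}(O)\ge\mathbb E_{p_1}[e^{-\varepsilon N}]\,\mathbb P_0(O)\ge e^{-1}\,\mathbb P_0(O).$$
By the triangle inequality, the two expected errors therefore sum to at least $e^{-1}$ times the difference between the two values of $J_n(0)$. ∎
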